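\documentclass[onefignum,onetabnum]{siamart251216}

\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\GS}{\mathcal{GS}}

\headers{Uniqueness of Deep Group-and-Shuffle Factorizations}{}
\title{Generic Uniqueness of Deep Group-and-Shuffle Factorizations of Prime-Power Radix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study products of $m$ block-diagonal matrices separated by a perfect shuffle, a family that contains products of Monarch matrices and of butterfly matrices. The matrices have order $N=cq^\ell$, the blocks have order $cq$, and the shuffle moves packets of $c$ coordinates. We assume that $q$ is a prime power and that either $\ell=2$, or $\ell\ge3$ and $q^\ell>128$. We prove that a generic product determines its factors, up to rescaling and reordering of packets, for every $m<(q^\ell-1)/(q-1)$, that is, whenever the parameter count is below $N^2$. For unconstrained complex blocks this range is sharp, except in the case $q=\ell=2$ of the cosine-sine decomposition. Generic uniqueness also holds among factorizations with orthogonal blocks. As a consequence, at all these depths every unitary matrix in the class, outside a set of smaller dimension, has a factorization with unitary blocks. For real orthogonal matrices we prove only a local version of this consequence.
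\end{abstract}

\section{Introduction}
Many fast transforms are products of sparse matrices, and such products now serve as trainable replacements for dense layers. Examples are butterfly products \cite{Kaleidoscope}, Monarch matrices \cite{Monarch} and the block butterflies used in orthogonal fine-tuning \cite{BOFT}. The Group-and-Shuffle ($\GS$) class \cite{GS} contains all of them. We use it in the notation of Aliev and Rakhuba \cite{AR}.

\begin{definition}
Given permutation matrices $P_1,\dots,P_{m-1}$ and block sizes, $\cA_m$ is the set of products
\[
A=B_mP_{m-1}B_{m-1}\cdots P_1B_1
\]
with block-diagonal $B_t$. The subsets obtained with real orthogonal and with unitary blocks are denoted by $\cA_m^{\mathrm{orth}}$ and $\cA_m^{\mathrm{unit}}$.
\end{definition}

Two basic questions about this class concern the passage from a matrix to its factors. The first is whether the product determines the factors. The second, raised in \cite{GS}, is whether an orthogonal matrix in $\cA_m$ can be written with orthogonal blocks. The answer to the second question is positive for $m=2$ \cite{GS} and $m=3$ \cite{AR}, while \cite{AR} gives a counterexample for $m=4$ and observes that direct arguments become unwieldy for more factors.

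The two questions are linked. If $Q$ is orthogonal, replacing every $B_t$ by $B_t^{-\top}$ gives another factorization of $Q$, and we will see that a counterexample can occur only when these two factorizations are essentially different. The difficulty is to prove uniqueness for deep products, whose entries are sums over exponentially many paths. We do this by studying tangent spaces.

\paragraph{1.1. Contributions}
Let $q$ be a prime power, $\ell\ge2$, $N=cq^\ell$ and $M=(q^\ell-1)/(q-1)$. Let the blocks have order $cq$, and let every $P_t$ be the radix-$q$ perfect shuffle of packets of $c$ coordinates. Assume that $\ell=2$ or $q^\ell>128$.
\begin{enumerate}
\item For $m\le M-1$, a generic product has only one factorization up to rescaling and reordering. The same holds within the class of factorizations with orthogonal blocks (Theorem~\ref{thm:main}).
\item For $m\le M-2$, uniqueness persists when the competing factorization may use arbitrary permutations of packets (Theorem~\ref{thm:main}).
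\item For unconstrained complex blocks, generic uniqueness fails for every $m\ge M$, leaving aside $(q,\ell,m)=(2,2,3)$ (Proposition~\ref{prop:sharp}).
\item For $m\le M-1$, the unitary matrices in $\cA_m$ that cannot be written with unitary blocks form a set of smaller dimension than $\cA_m^{\mathrm{unit}}$ (Theorem~\ref{thm:unitary}).
\end{enumerate}
For $N=1024$, for instance, uniqueness holds for up to $32$ factors with $32\times32$ blocks and for up to $1022$ factors with $2\times2$ blocks. A single butterfly of this size has $10$ factors.

\paragraph{1.2. Structure of the paper}
Section~\ref{sec:statement} states the main theorem. Section~\ref{sec:tangent} describes the tangent vectors supported on a pair of blocks. Section~\ref{sec:recovery} uses this description to remove the factors one at a time, and proves sharpness. Section~\ref{sec:unitary} treats unitary and orthogonal matrices. Appendix~\ref{app:routes} proves a routing lemma.

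\paragraph{Related Work}
Zheng, Riccietti and Gribonval \cite{ZRG} prove essential uniqueness for one butterfly ($q=2$, $c=1$, $m=\ell$), where each input is joined to each output by a single path. Three Monarch factors ($\ell=2$, $c=1$, $m=3$) are recovered in \cite{Monarch} by simultaneous diagonalization. Both results have explicit nondegeneracy conditions and efficient algorithms, which ours does not. General identifiability conditions for deep factorizations were obtained by tensorial lifting in \cite{ML}. We are not aware of an earlier uniqueness theorem for long butterfly or Monarch products.

Deducing identifiability from the contents of a tangent space is an idea from tensor decomposition; see \cite{CO}. Our base point is a Singer cycle \cite{Singer}. Linear switch settings in shuffle-exchange networks were studied in \cite{LT}, and certifying rank by disjoint paths goes back at least to \cite{Lindstrom}.

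\section{Conditions for the Uniqueness of \texorpdfstring{$\GS$}{GS}-factorizations}\label{sec:statement}

Fix a prime power $q$ and integers $\ell\ge2$, $c\ge1$, and put
\[
n=q^\ell,\qquad k=q^{\ell-1},\qquad b=cq,\qquad N=cn=bk,\qquad M=\frac{n-1}{q-1}.
\]
The perfect shuffle is given by $P_{(q,k)}e_{rq+s}=e_{sk+r}$ for $0\le r<k$ and $0\le s<q$. We set
\[
P=P_{(q,k)}\otimes I_c,\qquad \Phi(B)=B_mPB_{m-1}\cdots PB_1,\qquad B=(B_1,\dots,B_m),
\]
where each $B_t$ has $k$ blocks of order $b$. Blocks are complex unless stated otherwise.

For $q=2$ and $\ell\mid m$, the matrix $P\Phi(B)$ is a product of $m/\ell$ block butterflies. For $\ell=2$ we obtain Monarch products. In this case $P$ may be replaced by $P_{(b,k)}$: both send $c$ coordinates from each block to each block, so they differ by permutations inside blocks.

We split the coordinates into $n$ consecutive \emph{packets} of size $c$. A packet is labelled by its base-$q$ digits $x=(x_1,\dots,x_\ell)$, least significant first, and the digits are identified with $\Fq$. Let $V_x$ be the coordinate subspace of packet $x$. The blocks are then the cosets of the line spanned by $(1,0,\dots,0)$ in $\Fq^\ell$, and
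\[
PV_{(x_1,\dots,x_\ell)}=V_{(x_2,\dots,x_\ell,x_1)}.
\]

Let $\fb$ be the algebra of block-diagonal matrices with blocks of order $b$, and let $\fd\subset\fb$ be the one with blocks of order $c$. A \emph{packet permutation} is a permutation matrix of order $n$ tensored with $I_c$. An invertible matrix that normalizes $\fd$ permutes the minimal central idempotents of $\fd$. It therefore has the form $\Pi\Lambda$, with $\Pi$ a packet permutation and $\Lambda\in\fd$. We call such a matrix \emph{monomial}.

By a \emph{factorization} of an invertible matrix $A$ we mean an expression
\begin{equation}\label{eq:fact}
A=P_mB_m\cdots P_1B_1
\end{equation}
with $B_t\in\fb$ and packet permutations $P_t$. Its \emph{partial products} are $G_0=I$ and $G_t=P_tB_t\cdots P_1B_1$. We regard $\Phi(B)$ as the factorization with $P_1=\dots=P_{m-1}=P$ and $P_m=I$.

\begin{definition}\label{def:equiv}
Two factorizations of $A$ with $m$ factors and partial products $G_t$, $G_t'$ are \emph{equivalent} if $D_t=G_t'G_t^{-1}$ normalizes both $\fd$ and $\fb$ for $1\le t\le m-1$.
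\end{definition}

In this case $P_t'B_t'=D_tP_tB_tD_{t-1}^{-1}$ with $D_0=D_m=I$. Thus equivalent factorizations consist of the same blocks, up to their order and up to reordering and changing bases in the intermediate packets.

We treat two settings at once.
\begin{itemize}
\item In the \emph{general setting}, $\cK$ is the group of invertible matrices in $\fb$, and $\fh=\mathbb C^{N\times N}$.
\item In the \emph{orthogonal setting}, $\cK=\{X\in\fb:X^\top X=I\}$, and $\fh$ is the space of complex skew-symmetric matrices.
\end{itemize}
A property holds for \emph{generic} $B\in\cK^m$ if it holds outside an algebraic subset that contains no component of $\cK^m$. In the general setting it then holds for almost all complex, almost all real and almost all unitary blocks. In the orthogonal setting it holds for almost all real orthogonal blocks.

Our size assumption is
\begin{equation}\label{eq:size}
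\ell=2\qquad\text{or}\qquad q^\ell>128.
\end{equation}
It excludes nine pairs $(q,\ell)$ and enters only through Appendix~\ref{app:routes}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:size} and let $m\le M-1$. In either setting, the following holds for generic $B\in\cK^m$. Let
\[
\Phi(B)=P_m'B_m'\cdots P_1'B_1'
\]
with $B_t'\in\cK$ and packet permutations $P_t'$. If $\ell\ge3$ and $m=M-1$, assume also that $P_1'=P$. Then this factorization is equivalent to $B$.
\end{theorem}

In particular, $\Phi(B')=\Phi(B)$ with $B'\in\cK^m$ implies that $B'$ is equivalent to $B$. In the general setting the condition $B_t'\in\cK$ is no restriction, since $\Phi(B)$ is invertible.

We will use the following standard facts about morphisms of complex varieties \cite{Harris}. Images of constructible sets are constructible. For a smooth irreducible source, the closure of the image is irreducible, and its dimension is the largest rank of the differential. Every nonempty fibre then has dimension at least that of the source minus that of the image. Finally, the singular points of a variety form a proper algebraic subset.

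\section{Tangent Spaces of Deep Factorizations}\label{sec:tangent}

\subsection{The Differential}
To a factorization \eqref{eq:fact} we attach the algebras $\fg_t$ and the spaces $T$ and $T_\fh$ given by
\[
\fg_t=G_{t-1}^{-1}\,\fb\,G_{t-1},\qquad T=\sum_{t=1}^m\fg_t,\qquad T_\fh=\sum_{t=1}^m(\fg_t\cap\fh).
\]
Equivalent factorizations have the same $\fg_t$. By the product rule,
\[
A^{-1}\,\mathrm dA=\sum_{t=1}^mG_{t-1}^{-1}(B_t^{-1}\mathrm dB_t)G_{t-1}.
\]
Hence, when the factors range over $\cK$, the image of the differential is $A\,T_\fh$.

Call a packet permutation \emph{separating} if it never sends two packets of one block to a common block. The shuffle $P$ is separating. Put
\[
\delta_m=m\dim(\fb\cap\fh)-(m-1)\dim(\fd\cap\fh),\qquad d_m=c^2n\bigl(1+m(q-1)\bigr).
\]
The number $d_m$ is the value of $\delta_m$ in the general setting, and $d_M=N^2$.

\begin{lemma}\label{lem:upper}
Every factorization with factors in $\cK$ satisfies $\dim T\le d_m$ and $\dim T_\fh\le\delta_m$. The second inequality is strict unless $P_1,\dots,P_{m-1}$ are all separating.
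\end{lemma}

\begin{proof}
Since $G_t\fg_tG_t^{-1}=P_t\fb P_t^{-1}$, we have
\begin{equation}\label{eq:overlap}
\fg_t\cap\fg_{t+1}=G_t^{-1}\bigl(P_t\fb P_t^{-1}\cap\fb\bigr)G_t.
\end{equation}
The intersection in parentheses equals $\fd$ if $P_t$ is separating. Otherwise it also contains all endomorphisms of some $V_x\oplus V_y$ with $x\ne y$, so its intersection with $\fh$ is larger than $\fd\cap\fh$. Conjugation by $G_t$ preserves $\fh$. Adding the summands one at a time gives all three claims.
\end{proof}

Lower bounds on dimensions will be checked at a single point.

\begin{lemma}\label{lem:onepoint}
Let $E$ be a fixed space of matrices. A lower bound for $\dim(T+E)$ or for $\dim T_\fh$ that holds for one tuple $B$ with real orthogonal blocks holds for generic $B\in\cK^m$, in either setting.
\end{lemma}

\begin{proof}
Such a bound says that some minor, regular on $\cK^m$, does not vanish. So it suffices to find a suitable point in every component. The general setting has one component. In the orthogonal setting the components are distinguished by the determinants of the blocks. Replace $B_t$ by $(P_t^{-1}S_tP_t)B_tS_{t-1}$, where the $S_t$ are diagonal sign matrices and $S_0=I$. This replaces $G_t$ by $S_tG_t$ and changes no $\fg_t$. Choosing $S_1,\dots,S_m$ in turn, we can prescribe all the determinants.
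\end{proof}

\subsection{A Base Point from a Shift Register}\label{subsec:base}
Let $\alpha$ generate $\mathbb F_{n}^{\times}$, and let $X^\ell+p_{\ell-1}X^{\ell-1}+\dots+p_0$ be its minimal polynomial over $\Fq$. Consider the companion map
\[
F(x_1,\dots,x_\ell)=(x_2,\dots,x_\ell,\,-p_0x_1-\dots-p_{\ell-1}x_\ell).
\]
It is similar to multiplication by $\alpha$ on $\mathbb F_n$. Therefore it permutes the $M$ lines through the origin in a single cycle, and $\det F=\alpha^M$ and $F^M=\alpha^MI$. Put
\[
v_t=F^{1-t}(1,0,\dots,0),\qquad L_t=\Fq v_t.
\]
Then $L_1,\dots,L_M$ are all the lines through the origin, each listed once. For $t\le\ell$, the last nonzero coordinate of $v_t$ is the $t$-th, and it equals $1$. Applying powers of $F$, we see that any $\ell$ consecutive vectors $v_t$ form a basis.

Let $\widehat F$ be the packet permutation with $\widehat FV_x=V_{Fx}$. The permutation $B^\circ=P^{-1}\widehat F$ changes only the first digit, so it is block-diagonal. At the \emph{base point} $(B^\circ,\dots,B^\circ)$ we have $G_{t-1}=\widehat F^{\,t-1}$, and $\fg_t$ becomes
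\[
\fg_t^\circ=\bigoplus_{x-y\in L_t}\operatorname{Hom}(V_y,V_x).
\]
For $t\le M$ the supports of these algebras overlap only in $\fd$. Consequently,
\begin{equation}\label{eq:full}
\dim T=d_m\quad\text{and}\quad\dim T_\fh=\delta_m\qquad(m\le M)
\end{equation}
at the base point. By Lemmas~\ref{lem:upper} and~\ref{lem:onepoint}, the same holds for generic $B$.

\subsection{Tangent Vectors Supported on Two Blocks}
The blocks are the cosets of $L_1$. For a block $g$, write $V_g=\bigoplus_{x\in g}V_x$. For distinct blocks $g,g'$, put
\[
E_{gg'}=\operatorname{Hom}(V_{g'},V_g)\oplus\operatorname{Hom}(V_g,V_{g'}).
\]
Call $g$ and $g'$ \emph{adjacent} if they lie in one coset of $L_1+L_2$. Set $r(g,g')=q-1$ in this case, and $r(g,g')=q$ otherwise. For $\ell=2$, any two distinct blocks are adjacent.

The algebra $P^{-1}\fb P$ couples packets that differ only in the second digit, and conjugation by $B_1$ preserves $E_{gg'}$. Hence, for every $B\in\cK^m$,
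\begin{equation}\label{eq:second}
\dim(\fg_2\cap E_{gg'})=2c^2q\bigl(q-r(g,g')\bigr).
\end{equation}
We will show that generically $T$ contains nothing else from $E_{gg'}$, even when it fills almost the whole matrix space. The base point does not have this property at large depths, and we modify it by rerouting a few packets.

A \emph{route of length $m$} is a sequence $z_1,\dots,z_m\in\Fq^\ell$ such that
\[
z_t-z_{t-1}\in L_t\quad(2\le t\le m),\qquad z_t\notin L_1\cup\dots\cup L_t\quad(1\le t\le m).
\]
Routes are \emph{disjoint} if their positions are distinct at every time $t$.

\begin{lemma}\label{lem:routes}
Assume \eqref{eq:size} and let $g\ne L_1$ be a block. If $g$ is adjacent to $L_1$, there are $q-1$ disjoint routes of length $M-1$ starting in $g$. Otherwise there are $q$ disjoint routes of length $M-2$ starting in $g$.
\end{lemma}

The proof is given in Appendix~\ref{app:routes}.

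\begin{proposition}\label{prop:two}
Assume \eqref{eq:size}, let $2\le m\le M-1$, and let $g\ne g'$ be blocks. If $m=M-1$, assume that they are adjacent. Then, in either setting,
\[
T\cap E_{gg'}\subseteq\fg_2\qquad\text{for generic }B\in\cK^m.
\]
\end{proposition}

\begin{proof}
Write $E=E_{gg'}$ and $r=r(g,g')$. It suffices to find real orthogonal blocks for which
\begin{equation}\label{eq:goal}
\dim(T+E)\ge d_m+2c^2qr.
\end{equation}
Indeed, \eqref{eq:goal} then holds generically by Lemma~\ref{lem:onepoint}. Since $\dim T\le d_m$ and $\dim E=2c^2q^2$, it gives $\dim(T\cap E)\le2c^2q(q-r)$. By \eqref{eq:second}, the inclusion $\fg_2\cap E\subseteq T\cap E$ is then an equality. Tensoring all factors with $I_c$ multiplies every dimension in \eqref{eq:goal} by $c^2$, so we may assume that $c=1$.

\emph{Step 1: a family in which $g'$ is not mixed with the other coordinates.}
Introduce new variables $C_t\in\fg_t^\circ$ by
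\[
B_t=B^\circ\widehat F^{\,t-1}C_t\widehat F^{\,1-t},\qquad H_t=C_t\cdots C_1,\qquad H_0=I.
\]
Then $G_{t-1}=\widehat F^{\,t-1}H_{t-1}$, and so $\fg_t=H_{t-1}^{-1}\fg_t^\circ H_{t-1}=H_t^{-1}\fg_t^\circ H_t$.

Let $\mathcal F$ consist of the tuples in which each $C_t$ acts on each coset of $L_t$ as a real rotation, and $C_te_y=e_y$ for all $y\in g'$. This is a product of special orthogonal groups, hence a connected real analytic manifold. A lower bound on the rank of an analytic matrix function that holds at one point of $\mathcal F$ therefore holds on a dense open subset.

For $y\in g'$, let $S_y=\{Ze_y:Z\in T\}$. On $\mathcal F$ we have $H_te_y=e_y$, so
\begin{equation}\label{eq:column}
S_y=\sum_{t=1}^mH_t^{-1}\operatorname{span}\{e_x:x\in y+L_t\}.
\end{equation}
Every summand has dimension $q$ and contains $e_y$. Thus $\dim S_y\le s:=1+m(q-1)$.

\emph{Step 2: one column.}
We claim that, for each $y\in g'$, some point of $\mathcal F$ satisfies
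\begin{equation}\label{eq:link}
\dim(S_y+V_g)\ge s+r.
\end{equation}
Translations of $\Fq^\ell$ preserve all $\fg_t^\circ$, so we may assume that $y=0$ and $g'=L_1$. Take $r$ disjoint routes $z^{(1)},\dots,z^{(r)}$ from Lemma~\ref{lem:routes}, and truncate them to length $m$.

Let $\rho_1$ be the identity of $\Fq^\ell$. For $t\ge2$, choose a permutation $\rho_t$ that preserves each coset of $L_t$, sends each $z^{(i)}_{t-1}$ to $z^{(i)}_t$, and fixes all points other than the $z^{(i)}_{t-1}$ and $z^{(i)}_t$. This is possible because the routes are disjoint. None of these points lies in $L_1\cup\dots\cup L_t$; here $z^{(i)}_{t-1}\notin L_t$ because $z^{(i)}_t\notin L_t$. So $\rho_t$ fixes $L_1\cup\dots\cup L_t$ pointwise.

Let $C_t$ be the permutation matrix of $\rho_t$, with the sign of one moved column changed in every coset on which $\rho_t$ is odd. This is a point of $\mathcal F$. Put $\gamma_t=\rho_t\cdots\rho_1$. The permutations after time $t$ fix $L_t$ pointwise, so $\gamma_t^{-1}(L_t)=\gamma_m^{-1}(L_t)$. By \eqref{eq:column},
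\[
S_0=\operatorname{span}\{e_x:\gamma_m(x)\in L_1\cup\dots\cup L_m\}.
\]
This is a coordinate subspace of dimension $s$. It omits the $r$ coordinates $z^{(i)}_1\in g$, since $\gamma_m(z^{(i)}_1)=z^{(i)}_m$. This proves \eqref{eq:link}.

\emph{Step 3: all columns.}
The base point $C_1=\dots=C_m=I$ belongs to $\mathcal F$. Hence there is a point of $\mathcal F$ at which $\dim T=d_m$ and \eqref{eq:link} holds for all $y\in g'$ simultaneously. At this point,
\[
\dim(S_y\cap V_g)\le q-r\qquad(y\in g').
\]
The factors are orthogonal, so $T$ is closed under transposition. A matrix $Z\in T\cap E$ is determined by the $2q$ vectors $Ze_y$ and $Z^\top e_y$ with $y\in g'$, and both of these lie in $S_y\cap V_g$. Therefore $\dim(T\cap E)\le2q(q-r)$. Together with $\dim T=d_m$, this gives \eqref{eq:goal}.
\end{proof}

\section{Recovering the Factors}\label{sec:recovery}

\subsection{Depths below the Parameter Count}
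The second factor of any competing factorization is generated by matrices supported on pairs of blocks. Proposition~\ref{prop:two} therefore applies to it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $m$. For $m=1$ there is nothing to prove, so let $m\ge2$.

\emph{Step 1: comparing tangent spaces.}
For each choice of $P_1',\dots,P_m'$ and each component of $\cK^m$, take the Zariski closure of the set of products. This gives finitely many irreducible varieties. By Lemma~\ref{lem:upper}, each has dimension at most $\delta_m$. Let $\cV$ be the one that corresponds to $\Phi$ and to the component containing $B$. By \eqref{eq:full}, $\dim\cV=\delta_m$, so no other variety in the list contains $\cV$. Thus, for generic $B$ and $A=\Phi(B)$:
\begin{enumerate}
\item $A$ is a smooth point of $\cV$, with tangent space $A\,T_\fh$;
\item $A$ lies on no other variety in the list;
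\item the conclusion of Proposition~\ref{prop:two} holds for all pairs that it covers;
\item the theorem holds for $(B_2,\dots,B_m)$.
\end{enumerate}
Take a competing factorization of $A$, and mark its objects with primes. By the second condition, its variety is $\cV$. Lemma~\ref{lem:upper} then shows that $P_1'$ is separating. The differential of its product map takes values in the tangent space of $\cV$ at $A$, and therefore
\begin{equation}\label{eq:contained}
\fg_2'\cap\fh\subseteq T_\fh\subseteq T.
\end{equation}
No genericity of the competing factors is needed here.

\emph{Step 2: the second algebras agree.}
Let $x\ne y$ be packets that $P_1'$ sends to a common block. They lie in distinct blocks $g\ni x$ and $g'\ni y$. If $m=M-1$, these blocks are adjacent, because either $\ell=2$ or $P_1'=P$. Let
\[
Z\in(B_1')^{-1}\operatorname{Hom}(V_y,V_x)B_1'\subseteq\fg_2'\cap\operatorname{Hom}(V_{g'},V_g).
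\]
Put $Y=Z$ in the general setting and $Y=Z-Z^\top$ in the orthogonal setting. Then $Y\in\fg_2'\cap\fh\cap E_{gg'}$. By \eqref{eq:contained} and Proposition~\ref{prop:two}, $Y\in\fg_2$. The algebra $\fg_2$ contains $B_1^{-1}\fd B_1$, and hence the coordinate projections onto $V_g$ and $V_{g'}$. Multiplying $Y$ by them gives $Z\in\fg_2$.

These matrices $Z$ generate $\fg_2'$ as an algebra. Hence $\fg_2'\subseteq\fg_2$, and equality follows from the dimensions.

\emph{Step 3: removing the first factor.}
The equality $\fg_2'=\fg_2$ says that $D_1=G_1'G_1^{-1}$ normalizes $\fb$. We also have $\fg_1'=\fg_1=\fb$, so \eqref{eq:overlap} shows that $D_1$ normalizes $\fd$. Write $D_1=\Pi\Lambda$ with $\Pi$ a packet permutation and $\Lambda\in\fd$. Then $\Pi$ normalizes $\fb$, and $\Lambda\in\cK$. Multiplying both factorizations by $G_1^{-1}$ on the right, we obtain
\[
B_mP\cdots PB_2=P_m'B_m'\cdots P_3'B_3'\,(P_2'\Pi)\,(\Pi^{-1}B_2'\Pi\Lambda).
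\]
The right-hand side is a factorization with $m-1$ factors in $\cK$. Since $m-1\le M-2$, the induction hypothesis places no condition on its permutations. The partial products of the two sides are $G_tG_1^{-1}$ and $G_t'G_1^{-1}$ for $2\le t\le m$. Hence $G_t'G_t^{-1}$ normalizes $\fd$ and $\fb$ for $2\le t\le m-1$ as well.
\end{proof}

\subsection{Sharpness of the Depth Bound}
At depth $M$ the parameter count reaches $N^2$, so it allows finitely many classes of factorizations. Two different shift registers show that there is more than one. We leave aside the case $(q,\ell,m)=(2,2,3)$, which is the architecture of the cosine-sine decomposition discussed in \cite{AR}.

\begin{proposition}\label{prop:sharp}
Let $m\ge M$ and $(q,\ell,m)\ne(2,2,3)$. Then a generic matrix $A\in\mathbb C^{N\times N}$ has inequivalent factorizations $A=\Phi(B)=\Phi(B')$ with complex blocks.
\end{proposition}

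\begin{proof}
By \eqref{eq:full}, a generic matrix is a product of $M$ factors. Adding identity factors only multiplies the product by a fixed power of $P$, so a generic matrix lies in $\cA_m$ for all $m\ge M$.

\emph{Case 1: $m>M$.}
A nonempty fibre of $\Phi$ over an invertible matrix has dimension at least
\[
m\dim\fb-N^2=(m-1)\dim\fd+d_m-N^2>(m-1)\dim\fd.
\]
An equivalence class is described by $m-1$ monomial matrices, so its dimension is at most $(m-1)\dim\fd$. The fibre therefore contains infinitely many classes.

\emph{Case 2: $m=M$.}
Consider the units $j$ modulo $n-1$ with $j\equiv1\pmod{q-1}$. For each of them, $\alpha^j$ generates $\mathbb F_n^\times$ and $(\alpha^j)^M=\alpha^M$. Their number is $\varphi(n-1)/\varphi(q-1)\ge\varphi(M)$, where $\varphi$ is Euler's function. This number exceeds $\ell$. Indeed, for $\ell\ge3$ the integers $1,q,\dots,q^{\ell-1},M-1$ are distinct units modulo $M$. For $\ell=2$ we have $\varphi(q+1)>2$ unless $q\in\{2,3,5\}$, and for $q=3,5$ the quotient equals $4$.

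Some $\alpha^j$ is therefore not conjugate to $\alpha$. Its companion map $F'$ satisfies $F'\ne F$, $\det F'=\det F$ and $(F')^M=F^M$. The two base points thus have the same product $A_0=P^{-1}\widehat F^{\,M}$.

Suppose that they are equivalent. Then $L_t'=L_t$ for all $t\le M$, in particular for $t\le\ell+1$. Comparing the last nonzero coordinates gives $v_t'=v_t$ for $t\le\ell$, and we also have $v_{\ell+1}'=\mu v_{\ell+1}$ for some $\mu$. The maps $F^{-1}$ and $(F')^{-1}$ send the basis $v_1,\dots,v_\ell$ to $v_2,\dots,v_\ell,v_{\ell+1}$ and to $v_2,\dots,v_\ell,\mu v_{\ell+1}$, respectively. Their determinants agree, so $\mu=1$ and $F'=F$, a contradiction.

Inequivalence is an open condition, and $\Phi$ is a submersion at both base points because $d_M=N^2$. Hence all matrices near $A_0$ have two inequivalent factorizations. The set of such matrices is constructible and has nonempty interior, so it contains a nonempty Zariski open set.
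\end{proof}

\section{Unitary or Orthogonal Blocks}\label{sec:unitary}

We now return to the second question of the introduction. If $Q=\Phi(B)$ is unitary, then the tuple $B^{-*}=(B_1^{-*},\dots,B_m^{-*})$ satisfies $\Phi(B^{-*})=Q^{-*}=Q$.

\begin{lemma}\label{lem:polar}
Let $Q=\Phi(B)$ be unitary, and suppose that $B^{-*}$ is equivalent to $B$. Then $Q\in\cA_m^{\mathrm{unit}}$. If $B$ is real, then $Q\in\cA_m^{\mathrm{orth}}$.
\end{lemma}

\begin{proof}
The partial products of $B^{-*}$ are $G_t^{-*}$, so $D_t=(G_tG_t^*)^{-1}$. This matrix is monomial and positive definite. Its diagonal entries are nonzero, hence $D_t\in\fd$. Put $\Lambda_t=D_t^{1/2}\in\fd$. Then $\Lambda_0=\Lambda_m=I$, and each $\Lambda_tG_t$ is unitary. The block-diagonal matrices
\[
U_t=(P_t^{-1}\Lambda_tP_t)B_t\Lambda_{t-1}^{-1}
\]
satisfy $P_tU_t=(\Lambda_tG_t)(\Lambda_{t-1}G_{t-1})^{-1}$. They are therefore unitary, and $\Phi(U)=Q$. If $B$ is real, so is $U$.
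\end{proof}

In particular, the four-factor counterexample of \cite{AR} must have inequivalent factorizations. In the unitary case such matrices are exceptional.

\begin{theorem}\label{thm:unitary}
Assume \eqref{eq:size} and let $m\le M-1$. The real dimensions of the following semialgebraic sets satisfy
\[
\dim\Bigl(\bigl(\cA_m\cap\mathrm U(N)\bigr)\setminus\cA_m^{\mathrm{unit}}\Bigr)<d_m=\dim\cA_m^{\mathrm{unit}}.
\]
\end{theorem}

\begin{proof}
For unitary $B$, each $\fg_t$ is closed under conjugate transposition. The image of the differential of $\Phi$ on unitary tuples is then $\Phi(B)$ times the skew-Hermitian part of $T$. Its real dimension is $\dim_{\mathbb C}T$. Lemma~\ref{lem:upper} and \eqref{eq:full} give $\dim\cA_m^{\mathrm{unit}}=d_m$.

Let $\mathcal U$ be a dense Zariski open set of tuples for which Theorem~\ref{thm:main} holds in the general setting. Its image is constructible and dense in the irreducible $d_m$-dimensional variety $\overline{\cA_m}$. Hence $\cA_m\setminus\Phi(\mathcal U)$ lies in an algebraic set $\mathcal Z$ of complex dimension less than $d_m$. By Lemma~\ref{lem:polar}, every unitary matrix in $\Phi(\mathcal U)$ belongs to $\cA_m^{\mathrm{unit}}$.

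It remains to bound the dimension of $\mathcal Z\cap\mathrm U(N)$. Partition $\mathcal Z$ into finitely many smooth locally closed subvarieties. Let $R$ be a tangent space of a real submanifold of $\mathrm U(N)$ contained in one of them. No nonzero matrix is both Hermitian and skew-Hermitian, so $R\cap\mathrm iR=0$. The space $R\oplus\mathrm iR$ is tangent to the subvariety, and therefore $\dim_{\mathbb R}R\le\dim_{\mathbb C}\mathcal Z<d_m$.
\end{proof}

This argument does not give the same statement over the reals. Orthogonal blocks are not Zariski dense among all blocks, so $\mathcal Z$ might contain $\cA_m^{\mathrm{orth}}$. In the real case we obtain the following local result.

\begin{proposition}\label{prop:local}
Let $m\le M$. Almost every tuple $B$ with real orthogonal blocks has a neighbourhood, in the space of real tuples, in which $\Phi(B')\in\mathrm O(N)$ implies $\Phi(B')\in\cA_m^{\mathrm{orth}}$.
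\end{proposition}

\begin{proof}
By \eqref{eq:full} and Lemma~\ref{lem:upper}, we may assume that $\Phi$ has constant rank $d_m$ on real tuples near $B$. In a suitable neighbourhood of $B$, its fibres are then connected manifolds of dimension $(m-1)\dim\fd$. The substitutions $G_t\mapsto\Lambda_tG_t$, with real invertible $\Lambda_t\in\fd$ and $1\le t\le m-1$, define a free action that preserves $\Phi$. Its orbits have the same dimension, so they are open in these fibres. Each local fibre thus lies in a single orbit.

If $B'$ is close enough to $B=B^{-\top}$ and $\Phi(B')$ is orthogonal, then $B'$ and $(B')^{-\top}$ lie in the same local fibre. They are therefore equivalent, and Lemma~\ref{lem:polar} applies.
\end{proof}

\section{Conclusion}
For perfect shuffles of prime-power radix, apart from nine small pairs $(q,\ell)$, we have shown that a generic $\GS$ matrix determines its factors at every depth below the parameter count. In the same range, constraining the blocks to be unitary loses only a lower-dimensional set of unitary matrices. We have not treated other radices or the nine excluded pairs, and we do not know whether Theorem~\ref{thm:unitary} holds for real orthogonal matrices. It also remains open whether the factors of a deep product can be computed efficiently.

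\appendix
\section{Construction of the Routes}\label{app:routes}

We prove Lemma~\ref{lem:routes}. Coordinates in this appendix refer to the basis $v_1,\dots,v_\ell$. Write $g=w+L_1$, where $w\ne0$ has first coordinate zero. The block $g$ is adjacent to $L_1$ exactly when $w\in L_2$.

\paragraph{Case 1: $\ell=2$}
Write $v_M=h_1v_1+h_2v_2$. Since $L_M\ne L_2$, we have $h_1\ne0$. For $a\in\Fq^\times$, take $z_1=w+ah_1v_1$ and $z_t=av_M$ for $2\le t\le M-1$. These are $q-1$ disjoint routes.

\paragraph{Case 2: $\ell\ge3$ and $q^\ell>128$}
A route will first move to a random point, and later jump to $L_M$ or $L_{M-1}$.

\emph{The initial part.}
Given $h_1,\dots,h_{\ell+3}\in\Fq$, start at $z_1=w+h_1v_1$. At each time $2\le t\le\ell$, replace the $t$-th coordinate by $h_t$. At each time $\ell<t\le\ell+3$, add $h_tv_t$. Then
\[
z_t=h_1v_1+\dots+h_tv_t\qquad(\ell\le t\le\ell+3).
\]
Suppose that $h_2h_3\ne0$, and that $h_1\ne0$ or $w\notin L_2$. Then $z_1\notin L_1$, and $z_t$ has at least two nonzero coordinates for $2\le t\le\ell$. So the conditions for a route hold up to time $\ell$. During this period the first coordinate equals $h_1$.

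\emph{The final part.}
Fix a target line $L\in\{L_{M-1},L_M\}$. Call $L_\tau$ \emph{good} if there is an index $u$ with
\[
\ell+3<u<\tau\le M-2\qquad\text{and}\qquad L_u\subset L_\tau+L.
\]
Each of the $M-\ell-5$ lines $L_{\ell+4},\dots,L_{M-2}$ lies in exactly one plane containing $L$, and there are $(q^{\ell-1}-1)/(q-1)=M-k$ such planes. Among these lines in a given plane, only the one with the smallest index fails to be good. Hence at least $k-\ell-5$ lines are good.

Suppose that $z_{\ell+3}$ is a nonzero point of a good line $L_\tau$. The lines $L_u$, $L_\tau$ and $L$ are distinct and coplanar, so $z_{\ell+3}+L_u$ contains a nonzero point of $L$. We stay at $z_{\ell+3}$ until time $u-1$, move to that point at time $u$, and remain there. The conditions for a route then hold from time $\ell+3$ until time $M-1$ if $L=L_M$, and until time $M-2$ if $L=L_{M-1}$.

\emph{Joining the two parts.}
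Fix $h_1$. For later use, also forbid one arbitrary additional line through the origin at each of the times $\ell+1$, $\ell+2$ and $\ell+3$. Choose $h_2,h_3$ uniformly in $\Fq^\times$ and $h_4,\dots,h_{\ell+3}$ uniformly in $\Fq$, all independently. Put $\theta=q/(q-1)$. Any $\ell$ consecutive vectors $v_t$ form a basis, so for every point $x$,
\[
\Pr(z_{\ell+1}=x)\le\frac{\theta^2}{n},\qquad
\Pr(z_{\ell+2}=x)\le\frac{\theta}{n},\qquad
\Pr(z_{\ell+3}=x)=\frac1n.
\]
At time $\ell+1$ we must avoid $\ell+2$ lines, which contain at most $(\ell+3)(q-1)$ points. At time $\ell+2$ we must avoid at most $(\ell+4)(q-1)$ points. At time $\ell+3$ we must reach a nonzero point of one of at least $k-\ell-6$ permitted good lines. The probability of success is thus at least
\[
\frac{q-1}{n}\Bigl(k-\ell-6-(\ell+3)\theta^2-(\ell+4)\theta\Bigr).
\]
For $q=2$ the bracket equals $2^{\ell-1}-7\ell-26$, which is positive because $\ell\ge8$. For $q\ge3$ we have $\theta\le3/2$, so the bracket exceeds $k-5\ell-19$. This is positive too: $k\ge49$ for $\ell=3$, $k\ge64$ for $\ell=4$, and $k\ge3^{\ell-1}$ for $\ell\ge5$. A successful choice therefore exists.

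\emph{The disjoint family.}
First take $h_1=1$ and $L=L_M$, and call the resulting route $z$. For each $a\in\Fq^\times$, use the coefficients $ah_1,\dots,ah_{\ell+3}$ in the initial part, and follow $az_t$ for $t\ge\ell$. This gives $q-1$ routes of length $M-1$. Their first coordinates differ up to time $\ell$, and afterwards they are distinct multiples of a nonzero vector. Hence they are disjoint, which settles the adjacent case.

If $w\notin L_2$, construct one more route with $h_1=0$ and $L=L_{M-1}$, forbidding the line $\Fq z_t$ at the times $t=\ell+1,\ell+2,\ell+3$. Up to time $\ell$, its first coordinate distinguishes it from the other routes. At the next three times it avoids them by construction. After that it lies on its own good line or on $L_{M-1}$, while the others lie on a different line of index at most $M-2$ or on $L_M$. We obtain $q$ disjoint routes of length $M-2$, which completes the proof.

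\end{document}
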